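# Discrete Deep Feature Extraction: Sharp Deformation Exponents Beyond the Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiatowski et al., 2016, bounded the sensitivity of discrete convolutional feature extractors on sampled cartoon functions by the square root of the deformation size. This paper determines the optimal exponent. Suppose that the frequency responses in layer $d$ vary on the scale $|k|^{\beta_d}$ near frequency $k$, and that the outputs are low-pass filtered. For $m$ layers and arbitrary bounded deformations, the exponent is $\alpha=(1+\beta_1\cdots\beta_m)/2$. For Lipschitz deformations and $\beta_d\equiv\beta<1$, it is $\min\{1,\alpha/(1-\beta)\}$. The upper bounds allow general Lipschitz non-linearities and local pooling, hold in every dimension, and are uniform in the resolution and the number of filters. We prove matching lower bounds in dimension one. We also show that the square-root bound needs a correction for deformations smaller than a pixel.

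## 1. Introduction

A deep convolutional neural network (DCNN) extracts features by alternating filtering, point-wise non-linearities, and pooling. The features should change little when the input is slightly warped. Edges are the main obstacle: moving an edge by $\varepsilon$ changes a signal by about $\varepsilon^{1/2}$ in $L^2$.

The mathematical study of this question began with Mallat (2012), who proved that wavelet-modulus networks are stable under smooth deformations. Wiatowski & Bölcskei (2015) treated general filters and non-linearities by *decoupling*: the network is non-expansive, so it suffices to bound the deformation error of the input. For cartoon functions this gives the exponent $1/2$, and decoupling cannot give more (Grohs et al., 2016). The discrete theory is due to Wiatowski et al. (2016). Their Theorem 1 asserts non-expansiveness, an energy bound, and

$$|||\Phi_\Omega(F_\tau f)-\Phi_\Omega(f)|||\le 4KN^{1/2}\|\tau\|_\infty^{1/2}\tag{1}$$

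for sampled cartoon functions of length $N$ and variation $K$, with no regularity assumed of $\tau$.

Later work refined the Lipschitz constant (Zou et al., 2018) and weakened the smoothness required in Mallat's theorem (Nicola & Trapasso, 2023). For merely bounded deformations, Nicola & Trapasso (2021) extended decoupling to multiresolution and Besov spaces; their resolution-free exponent in dimension one is again $1/2$. The closest recent result is that of Getter & Trapasso (2026), on continuous modulus networks whose channels have transverse width $|k|^\beta$. They prove a linear bound for Lipschitz deformations on the Sobolev space $H^{1-\beta}$, uniformly in depth, and show that this Sobolev index is sharp. Their linear bound covers signals with edges only when $\beta>1/2$.

**Contributions.** We replace decoupling by an estimate of how far a perturbation located at an edge spreads in each layer. It has three consequences.

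- For arbitrary bounded deformations, the exponent $1/2$ in (1) improves to $\alpha=(1+\beta_1\cdots\beta_m)/2$. Every filter bank satisfies our regularity condition with $\beta_d=0$. For wavelet-type banks, the bound is linear up to logarithms.
- For Lipschitz deformations, the bound is linear, apart from a sampling term, as soon as $2\beta+\beta^m>1$. This includes the curvelet scaling $\beta=1/2$ at every finite depth, and all $\beta>1/3$ at depth one.
- Both exponents are optimal. In particular, no wave-packet scattering network does better than $\alpha$.

Our constants depend on the depth. This is to be expected, since infinitely deep Parseval scattering networks preserve the norm of even the thinnest bar (Getter, 2026).

**Notation.** We work on the grid $G_N:=(N^{-1}\mathbb Z/\mathbb Z)^\nu$ in the torus $\mathbb T^\nu$, and write $H_N$ for the complex functions on $G_N$. Families of signals are treated as vector-valued signals. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and circular convolution are defined by unnormalized sums. We set $\hat f[k]:=\sum_x f(x)e^{-2\pi ik\cdot x}$ and $T_yf:=f(\cdot-y)$. Distances are measured in the maximum norm $|\cdot|_\infty$. For a point $x$, $|x|$ is its distance to $\mathbb Z^\nu$. For a frequency $k$, $|k|$ is its distance to $N\mathbb Z^\nu$, and $\langle k\rangle:=\max\{1,|k|\}$. The closed $w$-neighborhood of $\Gamma\subseteq\mathbb T^\nu$ is $\Gamma_w$. We write $[V,F]:=VF-FV$. Constants implied by $\lesssim$ have the dependencies allowed in the statement being proved.

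## 2. The basic building block

### 2.1. Convolutional transform

A finite set $\Psi=\{g_\lambda\}_{\lambda\in\Lambda}\subseteq H_N$ has Bessel bound $B$ if the vector $\hat g[k]:=(\hat g_\lambda[k])_{\lambda}$ has Euclidean norm at most $\sqrt B$ for all $k$.

**Definition 1.** Let $\beta\in[0,1]$ and $A\ge1$. A set $\Psi$ with Bessel bound $B$ is *$(\beta,A)$-regular* if, for all $k,l$,

$$\|\hat g[k+l]-\hat g[k]\|\le\sqrt B\,A|l|\langle k\rangle^{-\beta}.\tag{2}$$

It is *$(\beta,A)$-smooth* if, in addition,

$$\|\hat g[k+l]-2\hat g[k]+\hat g[k-l]\|\le\sqrt B\,\big(A|l|\langle k\rangle^{-\beta}\big)^2.\tag{3}$$

For $A\ge4$, only the range $|l|\le|k|/2$ needs checking. These are low-order, vector-valued forms of Miyachi's multiplier condition; see Beltran & Bennett (2017) for weighted inequalities under conditions of this kind. Some examples follow.

- Every finite set of filters is $(0,2)$-smooth.
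- Every set of filters supported in $|x|\le S/N$, $S\geq 1$, whether learned or random, is $(1,C_\nu S)$-smooth by Bernstein's inequality.
- Smooth frequency windows with bounded overlap that vary on the scale $|k|^\beta$ are $(\beta,A)$-smooth. Wavelets correspond to $\beta=1$, and curvelets and shearlets to $\beta=1/2$.

### 2.2. Non-linearities and pooling operators

A non-linearity is an $L$-Lipschitz map $\rho:\mathbb C\to\mathbb C$, applied point-wise. A pooling operator is a map $P:H_N\to H_{N/S}$ that is $R$-Lipschitz for $\|\cdot\|_2$. We say that $P$ has *range* $r\ge S/N$ if $(Pf)(x)$ depends only on the samples within distance $r$ of $x$. Every pooling operator has range $1$. The *standard* operators, namely sub-sampling, averaging, and maximization over disjoint blocks of $S^\nu$ samples, have range $S/N$.

## 3. The network architecture

We use the architecture of Wiatowski et al. (2016); our $m\geq1$ is their $D-1$. A module-sequence $\Omega$ consists of triplets $(\Psi_d,\rho_d,P_d)$, $1\le d\le m$, and output-generating atoms $\chi_d\in H_{N_{d+1}}$, $0\le d\le m$. Here $N_1=N$, $\Psi_d\subseteq H_{N_d}$, and $P_d:H_{N_d}\to H_{N_{d+1}}$ with $N_{d+1}=N_d/S_d$.

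Let $U_0f:=f$. Let $U_df$ be the family of all signals $P_d\rho_d(u*g)$, where $u$ is a component of $U_{d-1}f$ and $g\in\Psi_d$. The features are

$$\Phi^d_\Omega(f):=(U_df)*\chi_d,\qquad \Phi_\Omega(f):=\big(\Phi_\Omega^d(f)\big)_{d=0}^m,$$

and $|||\cdot|||$ is the $\ell^2$-norm over all their entries.

Let $B_d>0$ be a Bessel bound of $\Psi_d\cup\{\chi_{d-1}\}$, and use it in Definition 1. Let $L_d,R_d$ be the Lipschitz constants of $\rho_d,P_d$. Throughout, we impose the admissibility condition of Wiatowski et al. (2016):

$$\max\{B_d,B_dL_d^2R_d^2\}\le1\quad(1\le d\le m),\qquad |\hat\chi_m|\le1.$$

For $e_d:=U_df-U_dh$, it gives $\|e_d*\chi_d\|_2^2+\|e_{d+1}\|_2^2\le\|e_d\|_2^2$, where $e_{m+1}:=0$. Summing over $d$ yields their non-expansiveness bound

$$|||\Phi_\Omega(f)-\Phi_\Omega(h)|||\le\|f-h\|_2.\tag{4}$$

We say that $\chi_d$ has *window* $\sigma_d\in(0,1]$ if $|\hat\chi_d[k]|\le(\sigma_d\langle k\rangle)^{-1}$ for all $k$. Averaging over a cube of side $\sigma$ has window $\sigma$. Every admissible atom has window $1/N$.

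**Definition 2.** $\Omega$ is of *type* $(\beta_1,\dots,\beta_m;A)$ if each $\Psi_d$ is $(\beta_d,A)$-regular, each $P_d$ has range at most $AN^{-\beta_1\cdots\beta_d}$, and each $\chi_d$ has window $1/A$.

Some output averaging is necessary for any improvement, because the identity map has exponent $1/2$. Arbitrary windows and ranges are covered in Section 5.2.

## 4. Sampled cartoon functions

We use a broad version of the cartoon model of Donoho (2001).

**Definition 3.** A non-empty closed set $\Gamma\subseteq\mathbb T^\nu$ is an *edge set* with constant $M$ if

$$\operatorname{vol}(\Gamma_w\cap Q)\le M(w/r)\operatorname{vol}(Q)$$

for all $w>0$ and all axis-parallel cubes $Q$ of side $r\le1$. A function $c:\mathbb R^\nu\to\mathbb C$ is a *cartoon function* of variation $K$ with edge set $\Gamma$ if, for all $x,y\in\mathbb R^\nu$,

$$|c(x)-c(y)|\le K|x-y|_\infty+K\,\mathbf 1\{\operatorname{dist}(x,\Gamma)\le|x-y|_\infty\},\tag{5}$$

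where the distance to $\Gamma$ is taken modulo $\mathbb Z^\nu$. For $\tau:\mathbb R^\nu\to[-1,1]^\nu$ and $x\in G_N$, represented in $[0,1)^\nu$, we set

$$f(x):=c(x),\qquad (F_\tau f)(x):=c(x-\tau(x)).$$

Finite unions of compact Lipschitz hypersurfaces are edge sets. The functions $c_1+\mathbf 1_{[a,b]}c_2$ of Wiatowski et al. (2016) satisfy Definition 3 with $M=4$ and variation $2K$. Surrounding each grid point by a cell of side $1/N$ shows that

$$\operatorname{card}(G_N\cap\Gamma_w)\le2MwN^\nu,\qquad w\ge1/N.\tag{6}$$

**Remark 1.** As stated, (1) fails below the pixel scale. Let $N\ge4$, $0<t<1/(2N)$, and $\tau\equiv t$, and let $c$ be the indicator of $[1/N-t/2,\,1/N+t/2]$. The endpoints are not grid points. However, $\|f\|_2=1$ and $F_\tau f=0$. For the admissible extractor $\Phi_\Omega(f)=f$, (1) would give $1\le4\sqrt{Nt}$, which is false for small $t$. The cause is the count in Lemma D.2 of that paper: an arbitrarily short interval can contain a grid point. Our bounds therefore involve $\max\{\|\tau\|_\infty,1/N\}$.

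## 5. Analytical results

### 5.1. Global properties

In this subsection,

$$\alpha:=\frac{1+\beta_1\cdots\beta_m}{2},$$

and constants depend only on $\nu,M,A,m$ and the $\beta_d$. In particular, they do not depend on $N$, on the number of filters, or on their $\ell^1$-norms.

**Theorem 1.** *Let $\Omega$ be of type $(\beta_1,\dots,\beta_m;A)$. Let $j$ be the number of consecutive ones at the end of $(\beta_1,\dots,\beta_m)$, so that $j=0$ if $\beta_m<1$.*

*i) If $f,h\in H_N$ agree outside $\Gamma_w$, where $\Gamma$ is an edge set and $1/N\le w\le1$, then*

$$|||\Phi_\Omega(f)-\Phi_\Omega(h)|||\le Cw^{\alpha-1/2}\log^j(e/w)\,\|f-h\|_2.$$

*ii) If $\rho_d(0)=0$ and $P_d(0)=0$ for all $d$, and $f$ is supported in such a set $\Gamma_w$, then*

$$|||\Phi_\Omega(f)|||\le Cw^{\alpha-1/2}\log^j(e/w)\,\|f\|_2.$$

*iii) For every sampled cartoon function of variation $K$ and every $\tau:\mathbb R^\nu\to[-1,1]^\nu$,*

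$$|||\Phi_\Omega(F_\tau f)-\Phi_\Omega(f)|||\le CKN^{\nu/2}\varepsilon^{\alpha}\log^j(e/\varepsilon),\qquad \varepsilon:=\max\{\|\tau\|_\infty,1/N\}.\tag{7}$$

*For $\nu=1$, (7) also holds for every $c$ of total variation at most $K$.*

*Proof.* See Appendix A. ∎

With curvelet scaling, the exponents for one, two, and three layers are $3/4$, $5/8$, and $9/16$. With wavelet scaling, the rate is $\varepsilon\log^m(e/\varepsilon)$. Regularity of the deformation gives a second gain.

**Theorem 2.** *Let $0<\beta<1$, and let $\Omega$ be of type $(\beta,\dots,\beta;A)$. Assume that the $\Psi_d$ are $(\beta,A)$-smooth and that the $P_d$ are standard, with $S_1\cdots S_m\le A$. Let $c$ be a $\mathbb Z^\nu$-periodic cartoon function of variation $K$. Let $\tau$ be $\mathbb Z^\nu$-periodic and $\eta$-Lipschitz, $0<\eta\le1/2$. Then*

$$|||\Phi_\Omega(F_\tau f)-\Phi_\Omega(f)|||\le CKN^{\nu/2}\big(\|\tau\|_\infty+\omega(\eta)+N^{-\alpha}\big),$$

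*where*

$$\omega(\eta):=\begin{cases}\eta,&2\beta+\beta^m>1,\\ \eta\log(1/\eta),&2\beta+\beta^m=1,\\ \eta^{\alpha/(1-\beta)},&2\beta+\beta^m<1.\end{cases}$$

*Proof.* See Appendix C. ∎

We turn to optimality. Call the $d$-th module a *wave-packet module* with parameters $(\beta_d,A)$ if the following hold:

- it uses the modulus and no pooling;
- $|\hat\chi_{d-1}|^2+\sum_{g\in\Psi_d}|\hat g|^2=1$;
- $|k-l|\le A\langle k\rangle^{\beta_d}$ whenever $k,l\in\operatorname{supp}\hat g$ for some $g\in\Psi_d$.

A *wave-packet network* consists of such modules and has $|\hat\chi_m[0]|=1$.

**Theorem 3.** *Let $N\ge4$, $0<t\le1/4$, and $\varepsilon:=\max\{t,1/N\}$. All cartoon functions below have $K=1$ and $M=4$.*

*i) There are a sampled cartoon function $f$ and a deformation with $\|\tau\|_\infty\le t$ such that every wave-packet network satisfies*

$$|||\Phi_\Omega(F_\tau f)-\Phi_\Omega(f)|||\gtrsim N^{\nu/2}\varepsilon^\alpha.$$

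*For $\nu=1$ and any $\beta_1,\dots,\beta_m\in[0,1)$, there are wave-packet networks of type $(\beta_1,\dots,\beta_m;A)$, with $A$ independent of $N$.*

*ii) For $\nu=1$ there is a network of type $(1,\dots,1;A)$, with $A$ absolute, for which the same $f,\tau$ give*

$$|||\Phi_\Omega(F_\tau f)-\Phi_\Omega(f)|||\gtrsim N^{1/2}\varepsilon\log^m(e/\varepsilon),$$

*provided that $\varepsilon$ is sufficiently small in terms of $m$.*

*iii) Let $\nu=1$ and $0<\beta<1$. There are a constant $A$ and a smooth periodic $\tau_0$ with the following property. For all sufficiently small $\eta$ and all $N\ge N_0(\eta)$, some $\Omega$ and $c$ satisfy the hypotheses of Theorem 2 with $\tau=\eta\tau_0$, and*

$$|||\Phi_\Omega(F_\tau f)-\Phi_\Omega(f)|||\gtrsim N^{1/2}\eta^{\min\{1,\alpha/(1-\beta)\}}.$$

*Proof.* See Appendix D. ∎

Thus, in dimension one, (7) is sharp up to a constant when all $\beta_d<1$ and when all $\beta_d=1$. This includes the sub-pixel regime. Taking $\beta_1=0$ shows that no exponent above $1/2$ holds for unrestricted filters. We do not know whether the logarithm at the threshold in Theorem 2 is needed.

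### 5.2. Local properties

The next estimate applies to every admissible module-sequence and makes the dependence on its parameters explicit.

**Theorem 4.** *Suppose that $\Psi_d$ is $(\beta_d,A_d)$-regular, $P_d$ has range $r_d$, and $\chi_d$ has window $\sigma_d$. Let $f,h\in H_N$ agree outside $\Gamma_{w_0}$, where $\Gamma$ is an edge set and $1/N\le w_0\le1$. Set*

$$w_d:=A_dw_{d-1}^{\beta_d}+r_d.$$

*Then, for $0\le d\le m$ and $0\le\theta<1$,*

$$|||\Phi^d_\Omega(f)-\Phi^d_\Omega(h)|||\le\frac{C_0^{d+1}}{\prod_{i=1}^d(1-\theta\beta_i\cdots\beta_d)}\Big(\frac{w_d}{\sigma_d}\Big)^{\theta/2}\|f-h\|_2,$$

*where $C_0\ge1$ depends only on $\nu$ and $M$.*

*Proof.* See Appendix B. ∎

The number $w_d$ is the effective width of the perturbation after $d$ layers. The output filter attenuates the perturbation as long as this width is small compared with its window.

## A. Appendix: Proof of Theorem 1

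For i), put $w_0:=w$ and $\theta_*:=1-1/\log(e/w)$, so that $w^{\theta_*}\le ew$. Definition 2 and $w\ge1/N$ give $w_d\lesssim w^{\beta_1\cdots\beta_d}$ by induction. Apply Theorem 4 in layer $d$ with $\theta=\theta_*\beta_{d+1}\cdots\beta_m$. Then

$$(w_d/\sigma_d)^{\theta/2}\lesssim w^{\beta_1\cdots\beta_m/2}.$$

Each factor $(1-\theta_*\beta_i\cdots\beta_m)^{-1}$ is bounded for $i\le m-j$, and equals $\log(e/w)$ otherwise. Summing over the layers proves i). Part ii) is the case $h=0$.

For iii), write $F_\tau f-f=a+v$, where $a$ is the restriction to $\Gamma_\varepsilon$. By (5) and (6),

$$\|a\|_2\lesssim KN^{\nu/2}\varepsilon^{1/2},\qquad\|v\|_2\le KN^{\nu/2}\varepsilon.$$

Compare $f$ with $f+a$ using i), and $f+a$ with $f+a+v$ using (4). This gives (7).

Now let $\nu=1$, and let $c$ have total variation at most $K$. Split $F_\tau f-f$ into its restrictions $a_n$ to the intervals $[n\varepsilon,(n+1)\varepsilon)\cap[0,1)$. Then

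$$\|a_n\|_2\le(2N\varepsilon)^{1/2}\operatorname{Var}\big(c;[(n-1)\varepsilon,(n+2)\varepsilon]\big),$$

so $\sum_n\|a_n\|_2\le3K(2N\varepsilon)^{1/2}$. Each $a_n$ is supported within distance $\varepsilon$ of a point, and a point is an edge set with $M=2$. Add the $a_n$ to $f$ one at a time, applying i) at each step. ∎

## B. Appendix: Proof of Theorem 4

We measure concentration near $\Gamma$ by a norm of Herz type. For $w>0$, put $\delta_w:=\operatorname{dist}(\cdot,\Gamma)+w$ and

$$\|u\|_{s,w}:=\int_0^\infty\|\mathbf 1_{\{\delta_w>t\}}u\|_2\,d(t^s)\quad(0<s\le1/2),\qquad\|u\|_{0,w}:=\|u\|_2.$$

This norm is monotone in $|u|$ and in $w$. If $u$ is supported in $\{\delta_w\le v\}$, then $\|u\|_{s,w}\le v^s\|u\|_2$. Conversely, for $w\le1$, every $u$ has a decomposition

$$u=\sum_na_n,\qquad\operatorname{supp}a_n\subseteq\{\delta_w\le v_n\},\quad w\le v_n\le2,\qquad\sum_nv_n^s\|a_n\|_2\le4\|u\|_{s,w}.\tag{8}$$

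For $s=0$, use one term with $v=2$. For $s>0$, restrict $u$ to the non-empty shells $\{2^{n-1}<\delta_w^s\le2^n\}$ and take $v_n=\min\{2,2^{n/s}\}$. The inequality holds because the integrand is at least $\|a_n\|_2$ when $2^{n-2}<t^s<2^{n-1}$. It follows from (8) that $\|u\|_{s,w}\lesssim\|u\|_{s',w}$ for $s'\le s$.

In the next two lemmas, $N$ is the size of the grid under consideration, and constants depend only on $\nu$ and $M$.

**Lemma B.1.** *Let $a$ be supported in $\Gamma_v$, with $v\ge1/N$. Let $V$ be a convolution operator whose symbol satisfies $\|\hat V[k]\|\le\min\{1,z\langle k\rangle^{-\beta}\}$, where $z>0$ and $\beta\in[0,1]$. If $0\le p\le3/4$ and $2p\beta\le1$, then*

$$\|Va\|_2\lesssim(zv^\beta)^p\|a\|_2.$$

*Proof.* For $R\ge1$, let $\mathcal A$ average over the grid points within distance $1/(6\nu R)$. Its symbol is at least $\cos(\pi/3)=1/2$ on $|k|\le R$.

The cells centered at the averaged points form a cube of side between $1/(6\nu R)$ and $1$. Cells centered in $\Gamma_v$ lie in $\Gamma_{2v}$. Hence $\mathcal A\mathbf 1_{\Gamma_v}\lesssim vR$. By Cauchy–Schwarz, $|\mathcal Aa|^2\le(\mathcal A\mathbf 1_{\Gamma_v})\,\mathcal A(|a|^2)$, and so $\|\mathcal Aa\|_2^2\lesssim vR\|a\|_2^2$. The frequencies $\langle k\rangle\le R$ therefore carry at most a fraction $CvR$ of the energy of $a$.

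Let $E(t)$ be the fraction carried by $\{k:z\langle k\rangle^{-\beta}>t\}$. For $\beta>0$,

$$E(t)\le\min\{1,Cv(z/t)^{1/\beta}\}\lesssim(zv^\beta/t)^{2p}.$$

For $\beta=0$, the last bound is immediate. Finally,

$$\|Va\|_2^2\le\|a\|_2^2\int_0^12tE(t)\,dt\lesssim(zv^\beta)^{2p}\|a\|_2^2.\qquad∎$$

Lemma B.1 with $\beta=1$, $z=1/\sigma$, $p=s$, together with (8), shows that an admissible atom $\chi$ with window $\sigma$ satisfies

$$\|u*\chi\|_2\lesssim\sigma^{-s}\|u\|_{s,w},\qquad0\le s\le1/2,\quad1/N\le w\le1.\tag{9}$$

We also need to truncate kernels. Fix a smooth even $\varphi$ on $\mathbb R^\nu$, supported in $|x|_\infty\le1/4$, with $\varphi(0)=1$. For $0<r\le1$, let $V^r$ be obtained by multiplying the kernel of $V$ by the periodization of $\varphi(\cdot/r)$. The Fourier coefficients $\gamma_l=r^\nu\hat\varphi(rl)$ of this cut-off are even in $l$, and

$$\widehat{V^r}[k]=\sum_{l\in\mathbb Z^\nu}\gamma_l\hat V[k-l],\qquad\sum_l\gamma_l=1,\qquad\sum_l|\gamma_l||l|_\infty^n\lesssim r^{-n}\quad(n=0,1,2).\tag{10}$$

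**Lemma B.2.** *Let $Wu:=(u*g)_{g\in\Psi}$, where $\Psi$ is $(\beta,A)$-regular with Bessel bound $1$. Let $1/N\le w\le1$, $w'\ge Aw^\beta$, $0\le s\le1/2$, and $2s\beta<1$. Then*

$$\|Wu\|_{s,w'}\lesssim\frac{(w'/w^\beta)^s}{1-2s\beta}\,\|u\|_{s\beta,w}.$$

*Proof.* The case $s=0$ is the Bessel inequality, so let $s>0$. Let $a$ be supported in $\Gamma_v$, with $w\le v\le2$ and $\|a\|_2=1$. Put

$$v':=w'(v/w)^\beta\ge\max\{w',Av^\beta,v/2\}.$$

By (8), it suffices to prove $\|Wa\|_{s,w'}\lesssim(v')^s/(1-2s\beta)$.

Suppose that $t\ge8v'$ and that $\{\delta_{w'}>t\}$ is non-empty. Then $t<1/2+t/8$, so $t<1$. This set has distance at least $t-3v'>t/4$ from the support of $a$, so $W^ta$ vanishes on it. By (2) and (10), the symbol of $W-W^t$ has norm $\lesssim\min\{1,At^{-1}\langle k\rangle^{-\beta}\}$. Lemma B.1 with $p:=\min\{3/4,1/(2\beta)\}$ gives

$$\|\mathbf 1_{\{\delta_{w'}>t\}}Wa\|_2\lesssim(v'/t)^p.$$

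For $t<8v'$, use $\|Wa\|_2\le1$. Since $p-s\ge(1-2s\beta)/4$, integration against $d(t^s)$ gives the claim. ∎

Next, let $P$ have range at most $w$. If $|x-y|\le w$, then $\delta_w(x)\le2\delta_w(y)$. The values of $P\rho(u)$ on $\{\delta_w>t\}$ thus depend only on the values of $u$ on $\{\delta_w>t/2\}$. Given $u,u'$, replace $u'$ by $u$ outside the latter set and apply the Lipschitz bounds in each channel. This gives

$$\|\mathbf 1_{\{\delta_w>t\}}(P\rho(u)-P\rho(u'))\|_2\le LR\,\|\mathbf 1_{\{\delta_w>t/2\}}(u-u')\|_2,$$

and hence

$$\|P\rho(u)-P\rho(u')\|_{s,w}\le2^sLR\,\|u-u'\|_{s,w}.\tag{11}$$

We can now prove the theorem. If $w_i>1$ for some $i\le d$, then $w_d>1$, and the claim follows from (4). Otherwise, put $s_i:=\theta\beta_{i+1}\cdots\beta_d/2$ and $e_i:=U_if-U_ih$. Note that $w_i\ge1/N_{i+1}$. Apply Lemma B.2 to $B_i^{-1/2}\Psi_i$, and then (11). Since $B_i^{1/2}L_iR_i\le1$, we obtain

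$$w_i^{-s_i}\|e_i\|_{s_i,w_i}\le\frac{C}{1-2s_{i-1}}\,w_{i-1}^{-s_{i-1}}\|e_{i-1}\|_{s_{i-1},w_{i-1}}.$$

The support assumption gives $w_0^{-s_0}\|e_0\|_{s_0,w_0}\le\sqrt2\,\|f-h\|_2$. Iterating and applying (9) to $e_d$ completes the proof. ∎

## C. Appendix: Proof of Theorem 2

Following Mallat (2012), we commute the deformation through one layer at a time. The cost $\eta R^{1-\beta}$ of doing so at frequency $R$ was identified in $L^2$ by Getter & Trapasso (2026). We need a discrete version in the norms of Appendix B.

**Step 1: A deformation of the grids.** Put $K':=KN^{\nu/2}$ and $\Delta:=1/N_{m+1}$. All grids have mesh between $\Delta/A$ and $\Delta$. We may assume $\Delta\le1/8$, since otherwise $N<8A$ and (7) suffices.

On each cell $x_0+[0,\Delta)^\nu$, $x_0\in G_{N_{m+1}}$, let $\tilde\tau$ equal a point of $\Delta\mathbb Z^\nu$ nearest to $\tau(x_0)$. Then $\|\tilde\tau-\tau\|_\infty\le\Delta$. Set $\phi:=\mathrm{id}-\tilde\tau$ and $Fu:=u\circ\phi$. The operator $F$ acts on each grid and commutes with the non-linearities. It also commutes with standard pooling, because $\phi$ translates pooling blocks onto pooling blocks.

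The map $\Theta:=\mathrm{id}-\tau$ is a homeomorphism of the torus, and both $\Theta$ and $\Theta^{-1}$ are $2$-Lipschitz. Consequently, $\phi$ has bounded multiplicity on each grid, and $\Gamma':=\Theta^{-1}(\Gamma)$ is an edge set with constant $\lesssim M$.

Write $\delta$ and $\|\cdot\|_{(s)}$ for the weight and norm associated with $\Gamma$ and $w=\Delta$. Primes denote the same objects for $\Gamma'$. Since $\delta\circ\phi\asymp\delta'$, we have $\|Fu\|'_{(s)}\lesssim\|u\|_{(s)}$.

Let $s_i:=\beta^{m-i}/2$, so that $\alpha=1/2+s_0<1$. Let $W_i$ be the filter bank $B_i^{-1/2}\Psi_i$. Lemma B.2 with $w'=A\Delta^\beta\ge\Delta$ gives

$$\|W_iu\|_{(s_i)}\lesssim\|u\|_{(s_{i-1})},\tag{12}$$

and likewise for the primed norms.

**Step 2: Regularity of the feature maps.** Fix $0\le i\le m$, and put $u:=U_if$ and $G:=G_{N_{i+1}}$. For $y\in G\setminus\{0\}$, we have $T_yu=U_iT_yf$. By periodicity and (5), $|T_yf-f|\le K|y|+K\mathbf 1_{\Gamma_{|y|}}$. Admissibility, (6), (11), and (12) therefore yield

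$$\|T_yu-u\|_2\lesssim K'|y|^{1/2},\qquad\|T_yu-u\|_{(s_i)}\lesssim K'|y|^\alpha.\tag{13}$$

Fix a smooth $\psi:\mathbb R^\nu\to[0,1]$ that equals $1$ for $|\xi|_\infty\le1/2$ and $0$ for $|\xi|_\infty\ge1$. For $R\le1/(4\Delta)$, let $\Pi_R$ have symbol $\psi(k/R)$, extended periodically. For $R=2,4,\dots$, put $u_R:=(\Pi_R-\Pi_{R/2})u$. Then $\Pi_1u$ is constant and $\Pi_{R/4}u_R=0$.

Let $\nabla$ denote the vector of forward difference quotients on $G$. For $R\geq1$, Poisson summation bounds the kernel of $\Pi_R$ by $C(R\Delta)^\nu(1+R|y|)^{-\nu-2}$, and that of $\nabla\Pi_R$ by $R$ times this quantity. These kernels sum to $1$ and $0$, respectively. Summing (13) against them gives

$$\|u-\Pi_Ru\|_{(s_i)}\lesssim K'R^{-\alpha},\qquad\|\nabla u_R\|_{(s_i)}\lesssim K'R^{1-\alpha},\qquad\|\nabla u_R\|_2\lesssim K'R^{1/2}.\tag{14}$$

**Step 3: A commutator estimate.** We first record an elementary inequality. Let $\phi_1,\phi_2:G\to G$ have bounded multiplicity, and suppose that $|\phi_1-\phi_2|\le t$ on $E\subseteq G$, where $t\ge\Delta$. Then, for every signal $z$,

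$$\|\mathbf 1_E(z\circ\phi_1-z\circ\phi_2)\|_2\lesssim t\,\|\mathbf 1_{(\phi_1(E))_{4t}}\nabla z\|_2.\tag{15}$$

To prove it, compare both values with $z(x')$, and average over the grid points $x'$ within distance $t$ of $\phi_1(x)$. This bounds $|z(\phi_1(x))-z(\phi_2(x))|^2$ by a constant times

$$\sum_{n=1}^2\ \operatorname*{avg}_{y\in G,\,|y|\le2t}|z(\phi_n(x)+y)-z(\phi_n(x))|^2.$$

Sum over $x\in E$ using bounded multiplicity. For each fixed $y$, telescope along a shortest lattice path from $0$ to $y$. This proves (15).

**Lemma C.1.** *Let $\Delta\le r_0\le1$, and let $V$ be a convolution operator on $G$ with*

$$\|\hat V[k]\|\lesssim1,\qquad\|\hat V[k+l]-2\hat V[k]+\hat V[k-l]\|\lesssim r_0^2|l|^2.$$

*Then, for $0<s\le1/2$,*

$$\|[V,F]z\|'_{(s)}\lesssim(\eta r_0+\Delta)\big(r_0^s\|\nabla z\|_2+\|\nabla z\|_{(s)}\big).$$

*Proof.* First let $X$ be a convolution operator with $\ell^2$ operator norm $\|X\|$ and kernel supported in $|y|\le r$, where $\Delta\le r\le1$. Partition the torus into congruent cubes $Q$ with side in $[r/2,r]$ and centers $x_Q$. With $T:=T_{\tilde\tau(x_Q)}$, we have

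$$[X,F]z=X(F-T)z-(F-T)Xz.$$

Within distance $2r$ of $x_Q$, we have $|\tilde\tau-\tilde\tau(x_Q)|_\infty\le2\eta r+2\Delta$. Apply (15) to both terms, using the support of the kernel and $\nabla X=X\nabla$. We obtain

$$\|\mathbf 1_Q[X,F]z\|_2\lesssim\|X\|(\eta r+\Delta)\|\mathbf 1_{Q^*}\nabla z\|_2,$$

where $Q^*$ is a ball of radius $Cr$ about $\Theta(x_Q)$.

These balls have bounded overlap, since $\Theta$ is bi-Lipschitz. For the same reason, there is a constant $C_1$ such that $Q^*\subseteq\{\delta>t/C_1\}$ whenever $t\ge C_1r$ and $Q$ meets $\{\delta'>t\}$. Sum the squares over these cubes if $t\ge C_1r$, and over all cubes otherwise. Integration against $d(t^s)$ gives

$$\|[X,F]z\|'_{(s)}\lesssim\|X\|(\eta r+\Delta)\big(r^s\|\nabla z\|_2+\|\nabla z\|_{(s)}\big).\tag{16}$$

Now (10) and the evenness of $\gamma_l$ give $\|V-V^r\|\lesssim(r_0/r)^2$. Choose $n$ with $2^nr_0\in(1/2,1]$, and write

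$$V=V^{r_0}+\sum_{l=1}^n\big(V^{2^lr_0}-V^{2^{l-1}r_0}\big)+\big(V-V^{2^nr_0}\big).$$

Apply (16) to each term, with $r=1$ for the last one. The resulting geometric series converges because $1+s<2$. ∎

**Step 4: One layer.** Let $2\le R\le1/(4\Delta)$ be dyadic, and put $\Pi:=\Pi_{R/4}$. Lemma C.1 applies to $\Pi$ with $r_0=1/R$. Since $1/2-s_i\le1-\alpha$, (14) gives

$$\|[\Pi,F]u_R\|'_{(s_i)}\lesssim K'(\eta/R+\Delta)R^{1-\alpha}.\tag{17}$$

For $i<m$, put $W:=W_{i+1}$ and $V:=W(I-\Pi)$. We claim that Lemma C.1 applies to $V$ with $r_0=R^{-\beta}$. Let $q:=1-\hat\Pi$, and write $\partial_l^2$ for the second difference. Then

$$\partial_l^2(q\hat W)=q\,\partial_l^2\hat W+\hat W\,\partial_l^2q+\sum_\pm\big(q[\cdot\pm l]-q\big)\big(\hat W[\cdot\pm l]-\hat W\big).$$

The function $q$ vanishes on $|k|\le R/8$, and its first and second differences are $O(|l|/R)$ and $O(|l|^2/R^2)$. Use (3) in the first term. In a non-zero term of the last sum, one of $k$ and $k\pm l$ has size greater than $R/8$; use (2) based at that point. Every term is thus $O(R^{-2\beta}|l|^2)$, as claimed.

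Since $\Pi u_R=0$, we have $[W,F]u_R=[V,F]u_R+W[\Pi,F]u_R$. Lemma C.1, (12), (14), (17), and $\beta s_{i+1}=s_i$ now give

$$\|[W,F]u_R\|'_{(s_{i+1})}\lesssim K'(\eta R^{-\beta}+\Delta)R^{1-\alpha}.$$

Let $R_*\ge2$ be the largest power of two not exceeding $\min\{1/(4\Delta),\eta^{-1/(1-\beta)}\}$. Decompose

$$u=\Pi_1u+\sum_{2\le R\le R_*}u_R+(u-\Pi_{R_*}u).$$

The commutator annihilates the constant term. For the last term, bound $WF$ and $FW$ separately by (12) and (14). It follows that

$$\|[W,F]u\|'_{(s_{i+1})}\lesssim K'\Big(\eta\sum_{2\le R\le R_*}R^{1-\beta-\alpha}+\Delta R_*^{1-\alpha}+R_*^{-\alpha}\Big)\lesssim K'\big(\omega(\eta)+\Delta^\alpha\big).\tag{18}$$

Here the sum is dyadic, and the three cases in the definition of $\omega$ correspond to the sign of $1-\beta-\alpha$.

For the output in any layer $i\le m$, use the same decomposition of $u$ and the identity

$$(F-I)u_R=[\Pi,F]u_R+(I-\Pi)(F-I)u_R.$$

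After convolution with $\chi_i$, the first term is controlled by (9) and (17). The symbol $\hat\chi_i(1-\hat\Pi)$ is $O(1/R)$. By (14) and (15), the second term therefore contributes at most $CK'(\|\tau\|_\infty+\Delta)R^{-1/2}$. The remainder $u-\Pi_{R_*}u$ contributes at most $CK'R_*^{-\alpha}$, by (14) and by (9) for both edge sets. Summation gives

$$\|(Fu-u)*\chi_i\|_2\lesssim K'\big(\|\tau\|_\infty+\omega(\eta)+\Delta^\alpha\big).\tag{19}$$

**Step 5: Conclusion.** Put $e_i:=U_iF_\tau f-FU_if$. By (5), $|e_0|\le K\Delta+K\mathbf 1_{\Gamma'_{2\Delta}}$, so $\|e_0\|'_{(s_0)}\lesssim K'\Delta^\alpha$. Since $F$ commutes with pooling and with the non-linearities, (11) and (12) imply

$$\|e_{i+1}\|'_{(s_{i+1})}\lesssim\|e_i\|'_{(s_i)}+\|[W_{i+1},F]U_if\|'_{(s_{i+1})}.$$

By (18) and induction, $\|e_i\|'_{(s_i)}\lesssim K'(\omega(\eta)+\Delta^\alpha)$ for all $i$. Finally,

$$\Phi^i_\Omega(F_\tau f)-\Phi^i_\Omega(f)=e_i*\chi_i+(FU_if-U_if)*\chi_i.$$

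The theorem follows from (9), (19), and $\Delta\le A/N$. ∎

## D. Appendix: Proof of Theorem 3

We use the demodulating effect of the modulus, a standard tool in the study of energy decay (Mallat, 2012; Führ & Getter, 2024; Getter & Trapasso, 2026). All signals in this appendix depend on $x_1$ only, so their spectra lie on one axis.

If $\hat v$ is supported within distance $b\ge1$ of a frequency $k_0$ on that axis, then

$$\sum_k\langle k\rangle^{1/2}\big|\widehat{|v|}[k]\big|^2\le(2b)^{1/2}\sum_k|\hat v[k]|^2.\tag{20}$$

Indeed, $|v|=|e^{-2\pi ik_0\cdot x}v|$, and the modulus does not increase differences of adjacent samples. Since $4|k|\le N|e^{2\pi ik/N}-1|\le2\pi|k|$, Parseval's identity gives

$$\sum_k\langle k\rangle^2\big|\widehat{|v|}[k]\big|^2\le(1+\pi^2b^2/4)\sum_k|\hat v[k]|^2\le4b^2\sum_k|\hat v[k]|^2.$$

Hölder's inequality then yields (20).

Let $\mu_i(k):=N^{-\nu}\|\widehat{U_if}[k]\|^2$, and set

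$$E_i:=\sum_k\mu_i(k)=\|U_if\|_2^2,\qquad Z_i:=\sum_k\langle k\rangle^{1/2}\mu_i(k).$$

**Lemma D.1.** *Consider a network without pooling in which modules $n+1,\dots,m$ are wave-packet modules and $|\hat\chi_m[0]|=1$. If $U_nf$ has non-negative components and $Z_n\le Y^{1/2}E_n$ with $Y\ge1$, then*

$$|||\Phi_\Omega(f)|||^2\gtrsim E_nY^{-\beta_{n+1}\cdots\beta_m}.$$

*Proof.* Assume $E_n>0$. Apply (20) in each channel, taking $k_0$ of smallest size in the spectrum of the filtered signal. For $i>n$, this and Hölder's inequality give

$$Z_i\le(2A)^{1/2}\sum_k\langle k\rangle^{\beta_i/2}\mu_{i-1}(k)\le(2A)^{1/2}Z_{i-1}^{\beta_i}E_n^{1-\beta_i}.$$

Hence $Z_m\lesssim E_nY^{\beta_{n+1}\cdots\beta_m/2}$.

The outputs of layers $n,\dots,m-1$ have total energy $E_n-E_m$, so we may assume $E_m\ge E_n/2$. By Markov's inequality, half of $E_m$ is then carried by $O(Y^{\beta_{n+1}\cdots\beta_m})$ frequencies. Non-negativity gives $\mu_m(k)\le\mu_m(0)$ for all $k$. Therefore

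$$|||\Phi^m_\Omega(f)|||^2\ge\mu_m(0)\gtrsim E_nY^{-\beta_{n+1}\cdots\beta_m}.\qquad∎$$

**Proof of i).** Let $b:=\lceil Nt\rceil$, so that $\varepsilon\le b/N\le2\varepsilon$. For small $t'>0$, let $c$ be the indicator of the slab $1/N-t'\le x_1\le b/N+t'$. Let $\tau=((b-1)/N+2t',0,\dots,0)$ on the slab and $\tau=0$ elsewhere. For $t'$ small enough, $\|\tau\|_\infty\le t$ and $F_\tau f=0$.

We have $E_0=bN^{\nu-1}$ and $|\hat f[k]|\le N^{\nu-1}\min\{b,N/(2|k|)\}$. Hence $Z_0\lesssim(N/b)^{1/2}E_0$. Lemma D.1 with $n=0$ gives $|||\Phi_\Omega(f)|||^2\gtrsim N^\nu(b/N)^{2\alpha}$. As $\Phi_\Omega(0)=0$, this is the lower bound.

For existence, let $\nu=1$, $\beta<1$, and $J:=\lceil(N/2)^{1-\beta}\rceil$. Define $\xi:\mathbb R/N\mathbb Z\to\mathbb R/2J\mathbb Z$ by

$$\xi(k):=J\operatorname{sgn}(k)\,(2|k|/N)^{1-\beta},\qquad-N/2\le k\le N/2.$$

Choose a smooth $\gamma\ge0$, supported in $[-1,1]$, with $\sum_{\lambda\in\mathbb Z}\gamma(\cdot-\lambda)^2=1$, and regard it as a function on $\mathbb R/2J\mathbb Z$. Put $\hat g_\lambda[k]:=\gamma(\xi(k)-\lambda)$ for $\lambda\in\mathbb Z/2J\mathbb Z$. The squares of these symbols sum to one. The filter $g_0$ is the global mean, which has window $1$. Use it as the output atom, and let the other filters form $\Psi$.

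The derivative $\xi'$ is continuous across $\pm N/2$. For $|k|\ge1/2$, we have $\xi'\asymp|k|^{-\beta}$ and, almost everywhere, $|\xi''|\lesssim|k|^{-2\beta}$. At most two symbols are non-zero at any point, so (2) and (3) hold. The inverse of $\xi$ has derivative $O(|\xi|^{\beta/(1-\beta)})$, which gives the support condition. We have thus obtained $(\beta,A)$-smooth wave-packet modules, with $A$ depending only on $\beta$. ∎

**Proof of ii).** Index samples by integers modulo $N$, and let $n_0:=\lfloor N/4\rfloor$. Define

$$g[n]:=\frac1{\pi n}\Big(1-\frac{|n|}{n_0}\Big)\quad(0<|n|\le n_0),\qquad g[n]:=0\quad\text{otherwise}.$$

As a function of $\xi=2\pi k/N$, its symbol is a Fejér mean of a sawtooth of modulus at most $1$. Its derivative is $-i(\mathcal F_{n_0}-1)/\pi$, where the Fejér kernel satisfies $0\le\mathcal F_{n_0}(\xi)\le\pi/|\xi|$ on $[-\pi,\pi]$. Thus $\{g\}$ is $(1,A)$-regular with Bessel bound $1$.

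Use this filter, the modulus, and no pooling in every layer. Let $\chi_m$ be the global mean, and let the other output atoms vanish. Take $f,\tau,b$ from i), and put $u_d:=U_df$. Then $|||\Phi_\Omega(f)|||=N^{-1/2}\|u_m\|_1$. Let $L$ be the largest integer with $2^Lb\le N/32$; for small $\varepsilon$, $L\asymp\log(e/\varepsilon)$. Theorem 1 ii), applied to the same construction with $d$ layers, gives

$$\|u_d\|_1\lesssim bL^d.\tag{21}$$

Let $\zeta$ be the odd function whose restriction to $[0,\infty)$ is the tent of height $1$ over $[1,2]$. For $r=2^lb$, $1\le l\le L$, put $h_r[n]:=\sum_y\zeta(y/r)g[y-n]$. These functions have the following properties.

- We have $h_r[0]\gtrsim1$, since all summands are non-negative and $\gtrsim r$ of them are $\gtrsim1/r$.
- For $|n|\le r/2$, we have $|h_r[n]-h_r[0]|\lesssim|n|/r$, since the relevant differences of $g$ are $O(r^{-2})$.
- For $|n|\le4r$, we have $|h_r[n]|\lesssim1$. Indeed, $g$ is odd, so $h_r[n]=\sum_{0<y\le6r}g[y]\big(\zeta(\tfrac{n+y}r)-\zeta(\tfrac{n-y}r)\big)$.
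- For $|n|>4r$, we have $|h_r[n]|\lesssim r/|n|$, by the decay of $g$.

Together, they give an absolute $c_0>0$ such that

$$h_r[n]\ge c_0\mathbf 1_{\{|n|\le r\}}-C\min\{|n|/r,\ r/|n|\}.$$

The sum of the error terms over dyadic $r$ is bounded uniformly in $n$.

Let $X_d(l):=\sum_{|n|\le2^lb}u_d[n]$. Test $u_{d-1}*g$ against $\sum_{1\le l'<l}\zeta(\cdot/(2^{l'}b))$, which has modulus at most $1$ and is supported in $|n|\le2^lb$. Since $u_{d-1}\ge0$, we obtain

$$X_d(l)\ge c_0\sum_{1\le l'<l}X_{d-1}(l')-C\|u_{d-1}\|_1.$$

As $X_0(l)=b$, induction and (21) yield

$$X_d(l)\ge c_0^d\,b\binom{l-1}{d}-C_d\,bL^{d-1}.$$

Hence $\|u_m\|_1\gtrsim bL^m$ for large $L$, which proves ii). ∎

**Proof of iii).** Fix a smooth, $1$-periodic, $1$-Lipschitz $\tau_0$ with $\tau_0(x)=x$ on $[-1/8,1/8]$. For $\ell\in N^{-1}\mathbb Z$ with $0<\ell<1$, let $f_\ell$ be the sampled periodic indicator of $[0,\ell)$. For $k\ne0$,

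$$\hat f_\ell[k]=\frac{1-e^{-2\pi ik\ell}}{1-e^{-2\pi ik/N}}.$$

If $\ell\le1/16$ and $\tau=\eta\tau_0$, then $F_\tau f_\ell=f_{\ell'}$, where $\ell':=\lceil N\ell/(1-\eta)\rceil/N$. Taking $\ell$ close to $1/16$, and a network from i), gives the lower bound $N^{1/2}\eta$ already in layer $0$. It remains to obtain $N^{1/2}\eta^{\alpha/(1-\beta)}$.

As in the instability construction of Getter & Trapasso (2026), we let the deformation move spectral mass across thin channels. Here the channels are centered at the zeros of $\hat f_\ell$. Fix $\kappa\in(0,1/20]$, to be chosen last. Until then, implied constants do not depend on $\kappa$, and $\eta$ is small in terms of $\kappa$.

Define $R$ by $4\kappa\eta R^{1-\beta}=1$. Let $N\ge R^2$, and put

$$\ell:=\lceil N\kappa R^{-\beta}\rceil/N,\qquad \ell'':=\ell'-\ell=\frac{1+o(1)}{4R}\quad(\eta\to0).$$

In the first module, use the modulus, no pooling, $\chi_0=0$, and the filters

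$$\hat g_\lambda[k]:=\psi\big((k-\lambda/\ell)/R^\beta\big),\qquad\lambda\in\mathbb Z,\quad R\le\lambda/\ell\le2R,$$

with $\psi$ as in Appendix C. There are $\asymp\kappa R^{1-\beta}$ filters, with disjoint supports in $[R/2,3R]$. They form a $(\beta,A)$-smooth set with Bessel bound $1$ and $A$ independent of $\kappa$. For the remaining modules, use the smooth wave-packet modules from i), and let $\chi_m$ be the global mean.

On the supports of the $\hat g_\lambda$, we have $\operatorname{dist}(k\ell,\mathbb Z)\le2\kappa$ and $k\ell''\in[1/5,3/5]$. Hence $\operatorname{dist}(k\ell',\mathbb Z)\ge1/10$ and $|\hat f_{\ell'}[k]|\gtrsim N/R$ there. For the input $f_{\ell'}$, this gives $E_1\gtrsim\kappa N/R$. By (20), $Z_1\lesssim R^{\beta/2}E_1$. Lemma D.1 with $n=1$ yields

$$|||\Phi_\Omega(f_{\ell'})|||\gtrsim\kappa^{1/2}N^{1/2}R^{-\alpha}.\tag{22}$$

On the same supports, $\hat f_\ell=\kappa q\hat f_{\ell''}$, where

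$$q(k):=\frac{1-e^{-2\pi ik\ell}}{\kappa(1-e^{-2\pi ik\ell''})},\qquad|q|\lesssim1,\qquad|q'|\lesssim R^{-\beta}.$$

For a suitable constant $C$, the symbols $q\hat g_\lambda/C$ therefore define a $(\beta,A')$-regular set with Bessel bound $1$. Both $C$ and $A'$ are independent of $\kappa$. Let $\tilde\Omega$ be $\Omega$ with this set in the first module. By positive homogeneity and Theorem 1 ii),

$$|||\Phi_\Omega(f_\ell)|||=C\kappa\,|||\Phi_{\tilde\Omega}(f_{\ell''})|||\lesssim\kappa N^{1/2}R^{-\alpha}.\tag{23}$$

Choose $\kappa$ so small that the bound in (23) is at most half the bound in (22). The triangle inequality gives

$$|||\Phi_\Omega(F_\tau f_\ell)-\Phi_\Omega(f_\ell)|||\gtrsim N^{1/2}R^{-\alpha}\asymp N^{1/2}\eta^{\alpha/(1-\beta)}.\qquad∎$$
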